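# On the Spare Space Required for Low-Variance Biased Reservoir Sampling

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A biased reservoir holds each point of a data stream with a prescribed probability that decays over time. Query error on such a sample has been analyzed as if points were included independently, although a hard limit on the reservoir size generally rules this out. We ask how many slots beyond the expected sample size $n$ are needed to justify that analysis. When the inclusion probabilities are known in advance and must be met exactly, the worst-case answer is $\Theta(\sqrt{\log n\log\log n})$. For every fixed $\epsilon>0$, this order of spare slots keeps the variance of every linear query at most $1+\epsilon$ times its value under independence, throughout an unbounded stream. With a small constant multiple of $\sqrt{\log n\log\log n}$ spare slots, some bias function forces every sampler to lose more than any power of $\log n$. With $s$ spare slots, where $1\le s\le c\sqrt{\log n}$, the worst-case loss is $n^{\Theta(1/s)}$. These bounds count stored points and not computation. The lower bounds use exponentially long streams and bias functions that do not depend on age alone.

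## 1. INTRODUCTION

Reservoir sampling [21] keeps a uniform sample of a stream in a fixed amount of space. Aggarwal [1] proposed to favor recent points by means of a bias function, and to correct for the bias at query time by dividing each sampled value by its inclusion probability. Two aims of that paper pull in opposite directions. The reservoir is to be kept nearly full, and its variable reservoir scheme leaves at most one slot empty. Yet the variance of a query is derived, in Lemma 4.1 of [1], by treating the inclusions as independent. The size of an independent sample can have standard deviation of order $\sqrt n$.

For the basic exponential algorithm of [1], little harm is done. One stored point survives a step with probability $1-1/n$, and two survive with probability $1-2/n\le(1-1/n)^2$. The formula therefore remains an upper bound for nonnegative queries. For a general bias function, the need to make room at specified times can tie many evictions together. This leads to our question. *How much room must be left in a biased reservoir for its queries to be as accurate as the independence formula predicts?*

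Earlier work settles special cases. When each point has a fixed weight, the schemes of Chao [7] and Cohen et al. [9] have a fixed size and nonpositive covariances. They apply to biases that can be expressed by such weights [10, 12]. For general age-based decay, Hentschel, Haas and Tian [16] give one scheme with independent inclusions and no hard size limit. They give another with a hard limit, which perturbs the probabilities of old points. The latter allows unknown arrival rates, which we do not consider.

The question can also be viewed as one of rounding. Dependent rounding [14] preserves marginals and degree constraints exactly, but it guarantees negative correlation only among edges at a common vertex. Bansal's method [2] controls all linear functions when the constraints have some slack. Combined with the block argument of Bohus [5], it gives an overflow logarithmic in the number of variables, and for a stream this number grows without limit. A related conflict between balance and covariance is studied in experimental design [15]. We know of no earlier determination of the required number of spare slots.

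For inclusion probabilities that are known in advance and met exactly, we prove the following.

- For fixed $\epsilon>0$, $O(\sqrt{\log n\log\log n})$ spare slots keep every variance at most $1+\epsilon$ times the independence formula. The bound does not depend on the length of the stream.
- This order is optimal in the worst case, even if a polylogarithmic loss in variance is accepted. The hard instance is a monotone bias function of the kind defined in [1].
- For $1\le s\le c\sqrt{\log n}$, the best worst-case loss with $s$ spare slots is $n^{\Theta(1/s)}$. In particular, any constant number of spare slots may cost a power of $n$.

Section 2 defines the model and states the theorems. Section 3 proves the lower bounds. Section 4 shows how to balance a bounded number of eviction decisions, and Section 5 extends this to unbounded streams. Section 6 contains the conclusions.

## 2. QUERY VARIANCE AND SPARE SLOTS

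Let $p(r,t)$ be the probability that the $r$-th point is in the sample after $t$ arrivals. A bias function $f$ and a sample size $n$ prescribe $p(r,t)=nf(r,t)/\sum_{i\le t}f(i,t)$. A reservoir that stores only its sample cannot recover an evicted point, so it needs these probabilities to be nonincreasing in $t$.

**DEFINITION 2.1.** *A* schedule *of size $n$ is an array $p(r,t)\in[0,1]$, $1\le r\le t$, which is nonincreasing in $t$ and satisfies $n_t:=\sum_r p(r,t)\le n$. It is a* recency schedule *if it is also nondecreasing in $r$ and $n_t=\min(t,n)$.*

A recency schedule is itself a bias function in the sense of [1].

**DEFINITION 2.2.** *A* sampler *for a schedule is a random sequence of stored sets $K(t)$ and samples $S(t)$, with $K(0)=\emptyset$, such that*
$$S(t)\subseteq K(t)\subseteq K(t-1)\cup\{t\},\qquad \Pr[r\in S(t)]=p(r,t).$$
*It uses $s$* spare slots *if, with probability one, $|K(t)|\le n+s$ for all $t$.*

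The law of a sampler may depend on the whole schedule. It is run in one pass by drawing each step from its conditional distribution given the past.

Let $I_{r,t}$ be the indicator of $r\in S(t)$. A linear query $\sum_r q_r$ over points of positive probability has the unbiased estimate $\sum_r q_rI_{r,t}/p(r,t)$. Under independence its variance is $\sum_r q_r^2(1/p(r,t)-1)$. Putting $a_r=q_r/p(r,t)$ leads to the following measure.

**DEFINITION 2.3.** *The* inflation *of a sampler is the least $D$ such that, for all $t$ and all real $a_1,\dots,a_t$,*
$$\operatorname{Var}\Big[\sum_r a_rI_{r,t}\Big]\le D\sum_r a_r^2\,p(r,t)(1-p(r,t)).$$

**THEOREM 2.1.** *(a) For each $\epsilon>0$ there is a constant $C_\epsilon$ such that, for all large $n$, every schedule of size $n$ has a sampler with inflation at most $1+\epsilon$ that uses $C_\epsilon\sqrt{\log n\log\log n}$ spare slots.*

*(b) For all large $n$, there is a recency schedule of size $n$ for which every sampler with at most $\frac1{100}\sqrt{\ln n\ln\ln n}$ spare slots has inflation greater than $\exp((\ln n)^{1/6})$.*

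**THEOREM 2.2.** *There are constants $c,C>0$ such that the following hold for all large $n$ and all integers $1\le s\le c\sqrt{\log n}$.*

*(a) Every schedule of size $n$ has a sampler with $s$ spare slots and inflation at most $n^{C/s}$.*

*(b) For some recency schedule of size $n$, every sampler with $s$ spare slots has inflation at least $n^{c/s}$.*

The samplers we construct have $K(t)=S(t)$ and never inspect the data values. In Theorem 2.1(a), the same bound also limits how far $|S(t)|$ can fall below $n_t$, so the reservoir stays nearly full. Throughout, $\log$ is to base 2.

## 3. MINIMUM SPACE REQUIREMENTS

We encode a tree in a schedule, so that the reservoir sizes at three times determine a sum of random variables along a path. Small inflation will force some path to have a large sum. Paths in trees are used in a related way in lower bounds for the discrepancy of permutations [13, 18].

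**LEMMA 3.1.** *Let $\ell_1,\dots,\ell_d$ be positive even integers with product at most $n/8$. There is a recency schedule of size $n$ such that every sampler with $s$ spare slots and inflation $D$ satisfies, for all $\beta_1,\dots,\beta_d\in[0,1]$,*
$$6s+1\ \ge\ \frac14\sum_{j=1}^d\beta_j-3\sum_{j=1}^d\sqrt{D/\ell_j}\,\exp\Big(\frac18\sum_{i<j}\beta_i^2\Big).\tag{1}$$

PROOF. *The schedule.* Take an ordered tree of depth $d$ in which each node at depth $j-1$ has $\ell_j$ children. Extend it by one or two binary levels so that its depth is even. The number $N$ of non-root nodes is even and at most $n-2$. Number these nodes $1,\dots,N$ in preorder. The stream begins with blocks $1,\dots,N$, where block $i$ has $b_i=2^{N+1-i}$ points.

Every point arrives with probability 1. At each time $t>n$, we remove a total probability of 1 from the older points by working through the following list. A single reduction may be split between steps, and the points of a block are treated in order of arrival.

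1. For $i=1,\dots,N$, lower the points of block $i$ from $1$ to $1/b_i$.
2. Taking the blocks in postorder, lower the points of block $i$ to $1/(2b_i)$.
3. Lower all points of the stream to 0, in order of arrival.

When point $r$ is to be lowered, the earlier points have total probability at most $N$. At least $r-1-N$ units have thus been removed, so the time exceeds $n+r-1-N>r$ and the point has arrived. Since $1/b_i=1/(2b_{i+1})$, the probabilities remain nondecreasing in $r$. We therefore have a recency schedule.

In phase 1, block $i$ takes exactly $b_i-1$ steps. Each step of phase 2, and each of the first $N/2$ steps of phase 3, treats exactly two blocks. Let $T_1$ and $T_2$ be the times at which phases 1 and 2 end.

*Path sums.* Let $c_i$ be the number of stored points of block $i$ just before phase 2 lowers it. Define $c_i'$ in the same way for phase 3. Put
$$\gamma_i=c_i-1,\qquad \gamma_i'=c_i'-\tfrac12,\qquad \xi_i=\gamma_i-\gamma_i'.$$
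Both $\gamma_i$ and $\gamma_i'$ have nonnegative means. Since $c_i-c_i'$ is a nonnegative integer, we have $\xi_i\ge-\frac12$ and $|\xi_i|\ge\frac12$. We write $\gamma(J)=\sum_{i\in J}\gamma_i$, and similarly for other vectors.

Fix a leaf of the extended tree. Let $A$ consist of the nodes up to and including it in preorder, and let $B$ consist of the nodes strictly before it in postorder. Then $B\subseteq A$, and $A\setminus B$ is the path to the leaf. Suppose that $|B|$ is even, so that $|A|$ is even too. There are then three times at which phase 1 has treated exactly $A$, phase 2 exactly $B$, and phase 3 exactly $A$. Points of probability 1 are always stored, and the stored count of a block cannot increase after the block has arrived. The size limits at these three times therefore give
$$\gamma(A)\le s,\qquad \gamma(B^c)+\gamma'(B)\le s,\qquad \gamma'(A^c)\le s.$$
Adding them, we obtain
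$$\xi(A\setminus B)+\sum_{i=1}^N(\gamma_i+\gamma_i')\le 3s.$$

The last sum does not depend on the leaf and has nonnegative mean. Of two sibling leaves, one has $|B|$ even. The added levels contribute at least $-1$ to a path sum. Hence, over root-to-leaf paths $P$ of the original tree,
$$E\big[\max_P\xi(P)\big]\le 3s+1.\tag{2}$$

*Sibling averages.* Let $\zeta_i$ be the number of sampled points of block $i$ at $T_1$, minus that number at $T_2$, minus $\frac12$. It has mean zero. For every set $J$ of nodes,
$$E[\zeta(J)^2]\le\big(\sqrt{D|J|}+\sqrt{D|J|/2}\big)^2\le3D|J|.\tag{3}$$
At $T_1$, the stored count of block $i$ is at least both its sampled count and $c_i$. Summed over the blocks, each of these two differences has mean at most $s$. The same holds at $T_2$ with $c_i'$. Thus $e=\xi-\zeta$ satisfies $E\sum_i|e_i|\le4s$.

*A tilted path.* Given the outcome of the sampler, walk down from the root as follows. At a node of depth $j-1$, choose child $i$ with probability
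$$\big(1+\tfrac12\beta_j(\sigma_i-\bar\sigma)\big)/\ell_j.$$
Here $\sigma_i$ is the sign of $\xi_i$, and a bar denotes the average over the children of the current node. The mean of $\xi$ at the chosen child is
$$\bar\xi+\tfrac12\beta_j\big(\overline{|\xi|}-\bar\sigma\bar\xi\big)\ \ge\ \tfrac14\beta_j-\tfrac32|\bar\zeta|-\tfrac32|\bar e|.$$

For every outcome, the density of the walk at depth $j-1$, relative to the uniform distribution, has mean square at most $\prod_{i<j}(1+\beta_i^2/4)$. By (3) and Cauchy–Schwarz, the expectation of $|\bar\zeta|$ at this step is at most $\sqrt{3D/\ell_j}\exp(\frac18\sum_{i<j}\beta_i^2)$. Since $\ell_j\ge2$, the expectations of $|\bar e|$ sum to at most $2s$ over all steps. Summing over $j$ and comparing with (2) gives (1). □

PROOF OF THEOREM 2.2(b). Take $d=56s$ and $\beta_j=1$. Let every $\ell_j$ equal the largest even integer $\ell\le(n/8)^{1/d}$. Then (1) gives $D\ge\ell e^{-14s}/576$. This is at least $n^{c/s}$ when $s\le c\sqrt{\log n}$ and $c$ is small enough. □

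A regular tree yields a threshold of order $\sqrt{\log n}$. The additional factor comes from letting the branching and the tilt grow together.

PROOF OF THEOREM 2.1(b). Put
$$L=\ln n,\qquad d=\lceil L^{3/4}\rceil,\qquad \lambda=\sqrt{L/\ln L},\qquad \beta_j=\frac{\lambda}{\lambda+d-j}.$$
Comparison with an integral shows that $\frac14\lambda\ln L\le\sum_j\beta_j\le\lambda\ln L$ for large $n$. Hence
$$\sum_j\sum_{i<j}\beta_i^2=\sum_i(d-i)\beta_i^2\le\lambda\sum_i\beta_i\le L.$$
Let $\ell_j$ be the least even integer that is at least $\exp(L^{1/5}+\frac14\sum_{i<j}\beta_i^2)$. Then
$$\sum_j\ln\ell_j\le d(1+L^{1/5})+L/4\le L-\ln8,$$
so Lemma 3.1 applies. If $D\le\exp(L^{1/6})$, the subtracted term in (1) is at most 1. We obtain $6s+2\ge\frac1{16}\sqrt{L\ln L}$, which proves the result. □

The large blocks serve only to make the schedule monotone in $r$. Without that requirement, the proof works with $b_i=1$ and uses only $O(n)$ arrivals.

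## 4. BALANCING A BOUNDED NUMBER OF DECISIONS

Consider a point whose probability is 1, then $\frac12$ during an interval of time, and then 0. It must be evicted at one end of the interval or the other. This choice gives the interval a sign, and the overflow at time $t$ is half the sum of the signs of the intervals containing $t$. Section 5 will reduce every schedule to problems of this form.

An *interval* is a nonempty finite set of consecutive integer times, and a *family* is a finite multiset of intervals. For a vector $x$ indexed by a family, the *load* at time $t$ is $y_t(x)=\sum_{I\ni t}x_I$.

**DEFINITION 4.1.** *An $(s,\eta)$-coloring of a family is a random sign vector $\chi$ of mean zero such that $|y_t(\chi)|\le s$ always holds for all $t$, and*
$$E[(a\cdot\chi)^2]\le\eta\|a\|^2$$
*for every $a$ supported on intervals with a common time. It is* strong *if the last inequality holds for every $a$.*

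We fix $0<\epsilon\le1$ and put $\kappa=\lceil12/\epsilon\rceil$. Implicit constants may depend on $\epsilon$ in statements that involve it. We use three published results.

- **(F1)** Let $\eta>1$. If a subspace of $\mathbb R^N$ has dimension greater than $N/\eta$, it contains the range of a nonzero positive semidefinite matrix $U$ with $U\preceq\eta\operatorname{diag}(U)$. See [3] and [2, Theorem 2.5].
- **(F2)** A multigraph on $V$ vertices has a positively weighted subgraph with $O(V)$ edges in which every cut has weight between one and two times its original size [4].
- **(F3)** A symmetric Markov chain on $V$ states, with holding probabilities at least $\frac12$ and conductance $\Phi$, is within total variation distance $V(1-\Phi^2/2)^k$ of uniform after $k$ steps [20].

### 4.1 Rounding Steps

The first lemma is the usual rounding of one binary digit at a time [11, 17].

**LEMMA 4.1.** *Suppose that every subfamily of a family has an $(s,\eta)$-coloring, and let $z$ have entries in $[-1,1]$. There is a random sign vector $\chi$ of mean $z$ such that $|y_t(\chi-z)|\le2s$ for all $t$ and*
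$$\operatorname{Var}[a\cdot\chi]\le\eta\sum_Ia_I^2(1-z_I^2)$$
*for every $a$ supported on intervals with a common time. If the colorings are strong, this holds for every $a$.*

PROOF. Suppose first that $x=(z+1)/2$ has $J$ binary digits. For $j=J,\dots,1$, color the intervals whose current values are odd multiples of $2^{-j}$, and add $2^{-j}$ times the coloring to $x$. This is a martingale ending in a zero-one vector, and each load of $x$ changes by less than $s$. The increments are orthogonal, so their variance bounds add. A general $z$ is handled by taking a limit of distributions on the finite set of sign vectors. □

We next give two ways to assign signs to part of a family while changing each load by a constant. Both leave the load unchanged at designated times, called *walls*. The first combines the methods of [2] and [5]. It creates almost no correlation, but it may settle only half of the intervals.

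**LEMMA 4.2.** *Let $z$ have entries in $[-1,1]$, of which $N$ lie in $(-1,1)$. Let $W$ walls be given, with $N\ge\kappa(W+1)$. There is a random $z'$ in the same cube, of mean $z$ and with at most $N/2$ entries in $(-1,1)$, such that*
$$\operatorname{Cov}(z')\preceq(1+\epsilon)\operatorname{diag}(\operatorname{Cov}(z')).$$
*Moreover, $|y_t(z'-z)|\le2\kappa$ for all $t$, and $y_t(z'-z)=0$ at the walls.*

PROOF. Consider only the $N$ fractional intervals, and scan the times from the left. Add a wall whenever the set of intervals containing the current time differs in more than $\kappa$ members from the set at the last added wall, taken initially to be empty. This adds at most $2N/\kappa$ walls. Any change within the cube that preserves the loads at the walls changes every load by at most $2\kappa$.

Consider the distributions on the cube that preserve these loads, have mean $z$, and satisfy the covariance inequality. They form a compact set containing the point mass at $z$. Choose one whose covariance has maximum trace. By Carathéodory's theorem, we may take it to have finite support.

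Suppose that an atom $x$ has $N'>N/2$ fractional entries. There are at most $3N/\kappa<\epsilon N'/2$ walls. The changes to these entries that preserve the wall loads thus form a subspace of dimension greater than $(1-\epsilon/2)N'\ge N'/(1+\epsilon)$. Take $U$ from (F1), and replace the atom by $x+\rho U^{1/2}\sigma$, where $\sigma$ is a vector of independent fair signs and $\rho>0$ is small. All constraints are preserved and the trace increases, a contradiction. □

The second way settles nearly all the intervals, at the price of correlating them in groups. It is a short cycle decomposition [8, 19] with an additional constraint on loads. The idea of closing paths through a sparse reserved expander appears in [6].

**LEMMA 4.3.** *Let $M$ be an integer exceeding a sufficiently large absolute constant. Consider $N\ge M$ intervals with $\log N\le M^{1/3}$, and at most $N/M$ walls. There are vectors $g_1,g_2,\dots$ with entries in $\{-1,0,1\}$ whose supports are disjoint, have size at most $M^{13}$, and cover all but $N/\sqrt M$ intervals. They satisfy $\sum_j|y_t(g_j)|\le2$ for all $t$, and this sum is zero at the walls.*

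PROOF. Give $[a,b]$ the real endpoints $a-\frac12$ and $b+\frac12$, perturbed slightly so that all endpoints are distinct. Cut the sorted list of endpoints at the walls, and further into *cells* of at most $M$ consecutive endpoints. This can be done with $V\le4N/M$ cells. Form a multigraph on the cells, in which each interval is an edge joining the cells of its endpoints.

A closed trail defines a vector $g$, with value $+1$ on intervals traversed from left to right and $-1$ on those traversed from right to left. Between successive edges, the trail *jumps* from one endpoint to another within a cell. The edges and jumps form a closed tour of the line, which crosses each time equally often in both directions. Hence $|y_t(g)|$ is at most the number of jumps over $t$. No jump crosses a wall. It suffices to find short edge-disjoint closed trails that cover enough edges and together jump over each time at most twice.

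*Preparing the graph.* While some component has a set $X$ containing at most half its vertices with fewer than $|X|$ outgoing edges, discard those edges. Charging them to the vertices of $X$ shows that at most $V\log V$ edges are discarded. From now on, components refer to the resulting graph.

Apply (F2) in each component, and put the resulting $O(V)$ edges in *reserve*. Their weights are at most $2M$, because the original degrees are at most $M$. Every set $X$ of at most half a component therefore has at least $|X|/(2M)$ outgoing reserve edges.

Among the non-reserve edges, discard a forest so that all degrees become even. Such a forest is what remains after greedily removing cycles. In each cell, pair the endpoints of the surviving non-reserve edges consecutively. This divides these edges into closed trails whose jumps are pairwise disjoint. Keep the trails of length at most $M^{13}$. We will cut the longer ones and close the pieces with reserve edges.

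*Finding closing paths.* Consider the random walk that follows each incident reserve edge with probability $1/(2M)$ and otherwise stays in place. Its conductance in each nontrivial component is at least $1/(4M^2)$. By (F3), after $\Lambda=M^5$ steps it is within $\frac18$ of uniform on its component.

We maintain a growing set $Z$ of used cells, initially empty. A cell is *good* if a walk of $\Lambda$ steps from it avoids $Z$ with probability greater than $\frac34$, and *bad* otherwise. Bad cells stay bad. Since the walk is symmetric, Markov's inequality shows that at most $4(\Lambda+1)|Z|$ cells are bad. From a good cell, more than half of its component can be reached in at most $\Lambda$ steps while avoiding $Z$. Thus two good cells in a component are joined by a simple reserve path of length at most $2\Lambda$ that avoids $Z$.

*Cutting the trails.* Let $v_0,\dots,v_k$ be the cells along a long trail. Put $\ell=M^{12}$, start with $j=0$, and repeat the following while $j+\ell\le k$. If $v_j$ and $v_{j+\ell}$ are both good, close the piece between them by a path as above, add the cells of the path to $Z$, and increase $j$ by $\ell$. Otherwise discard the next edge and increase $j$ by 1. At the end, discard the fewer than $\ell$ remaining edges. Treat all long trails in turn.

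The new closed trails have length at most $\ell+2\Lambda\le M^{13}$. The closing paths are vertex-disjoint, so they introduce at most one new jump in each cell. Each time is therefore crossed by at most two jumps.

Finally, $|Z|\le(2\Lambda+1)N/\ell$. Charge each single discarded edge to one of the positions $j,j+\ell$ that holds a bad cell. A position is charged at most twice, and a cell occupies at most $M$ positions. These discards number at most $8M(\Lambda+1)|Z|=O(N/M)$. The ends of the long trails account for at most $N/M$ more. Including the reserve and the earlier discards, $O(N\log N/M)\le N/\sqrt M$ edges are uncovered. □

We use this lemma by multiplying the vectors $g_j$ by independent fair signs. We also record a simpler consequence of its proof. With all endpoints in one cell, consecutive pairing gives a sign vector with every load at most 1 in absolute value. We call this the *pairing signing*.

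**COROLLARY 4.1.** *For $M$ as in Lemma 4.3, every family of $N$ intervals with $\log N\le M^{1/3}$ has a strong $(O(1+\log N/\log M),\,M^{13})$-coloring.*

PROOF. Apply Lemma 4.3 repeatedly until fewer than $M$ intervals remain, and use the pairing signing on these as one last group. Give the groups independent fair signs. Then $E[(a\cdot\chi)^2]=\sum_j(a\cdot g_j)^2\le M^{13}\|a\|^2$. □

### 4.2 Combining the Two Steps

Lemma 4.2 alone gives loads of order $\log N$. To do better, we switch to larger groups wherever the load has become unusually high. Such places are rare enough to pay for the added correlation.

**THEOREM 4.1.** *Every family of at most $N$ intervals, where $N\ge4$, has a strong $(O(\sqrt{\log N\log\log N}),\,1+\epsilon)$-coloring.*

It is enough to prove this with $1+2\epsilon$ and with $d=\lceil\log N\rceil$ large, since independent signs handle bounded $d$. By the minimax theorem, a set of sign vectors carries a distribution with $E[\chi\chi^T]\preceq\eta I$ if, for every positive semidefinite $Q$ of trace 1, it contains an $x$ with $x^TQx\le\eta$. A global fair sign then makes the mean zero.

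We therefore fix $Q$ and seek a random sign vector $x$ with small loads and small *cost* $E[x^TQx]$. Call $w_I=Q_{II}$ the *weight* of $I$. Let $\mathcal I_\tau$ consist of the $2^\tau$ heaviest intervals, or of all intervals if there are fewer. Any interval outside $\mathcal I_\tau$ has weight at most $2^{-\tau}$. Put
$$h_i=2^i\lceil3\log d\rceil,\qquad M_i=2^{h_i},\qquad v=\sqrt{(\log d)/d},\qquad u=A/v,$$
where $A$ is a large constant depending on $\epsilon$. Let $m$ be the least index with $h_m\ge\sqrt d$, and let $\tau_0=40h_m$. We have $m\le\log d$, $h_m<2\sqrt d$, $M_i\ge d^3$ and $M_{i+1}=M_i^2$. Define the moving thresholds
$$\theta_i(\tau)=v\tau+(h_0+i)u.$$
All entries of $x$ start at zero. Let $Y_t$ denote the current load at $t$ of the intervals outside $\mathcal I_{\tau_0}$.

**ALGORITHM 4.1.** *First give signs to $\mathcal I_{\tau_0}$. To do so, apply Lemma 4.2 without walls until fewer than $\kappa$ fractional entries remain, and round these independently, preserving their means.*

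*Start with empty buffers $0,\dots,m$. Let $\tau$ run from $\tau_0+1$ to the least multiple of $h_m$ that is at least $d$. At step $\tau$, put $\mathcal I_\tau\setminus\mathcal I_{\tau-1}$ into buffer 0. Then, for $i=0,\dots,m-1$ in order, flush buffer $i$ as follows if $h_i$ divides $\tau$.*

1. *A* segment *is a maximal run of times lying in the same intervals of $\mathcal I_\tau$. Group consecutive segments into* regions *of $M_i^{32}$ segments, the last possibly smaller. A region is* hot *if $|Y_t|>\theta_i(\tau)$ somewhere in it.*
2. *Pass to buffer $i+1$ each interval of buffer $i$ that meets a hot region without containing it. Place one wall in each hot region.*
3. *Apply Lemma 4.2 if $i=0$, or Lemma 4.3 with $M=M_i$ and fair signs if $i\ge1$, to the intervals of the buffer that lack a sign. Repeat until at most $2^\tau/M_i^{30}$ lack a sign.*
4. *Set these leftover intervals aside if $i=0$, and pass them to buffer $i+1$ otherwise. Buffer $i$ is now empty.*

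*Finally, color buffer $m$ by Corollary 4.1 with $M=M_m$.*

The lemmas are applicable in step 3, since $2^\tau\ge M_i^{40}$ and there are at most $4\cdot2^\tau/M_i^{32}$ walls. A flush of buffer 0 uses at most $30h_0$ applications, each changing $Y_t$ by at most $2\kappa$. Any other flush uses at most 60, each changing $Y_t$ by at most 2. All these changes are martingale increments.

A flush leaves $Y_t$ unchanged in its hot regions. Indeed, its change is constant on such a region and is zero at the wall. Throughout the flushes, therefore,
$$|Y_t|\le\theta_m(2d)+60\kappa h_0=O(\sqrt{d\log d}).\tag{4}$$
The initial and final colorings add only $O(\sqrt d)$ to the loads.

**LEMMA 4.4.** *Fix a time $t$ and a flush of buffer $i$ at step $\tau$. At the start of this flush, $\Pr[|Y_t|>\theta_i(\tau)]\le M_i^{-62}$.*

PROOF. Pad the flushes with zero increments so that they have fixed lengths. The squared bounds on all increments through step $\tau$ sum to at most $360\kappa^2\tau$. For $i=0$, Azuma's inequality bounds the probability by
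$$2\exp\Big(-\frac{(v\tau+h_0u)^2}{720\kappa^2\tau}\Big)\le2\exp\Big(-\frac{Ah_0}{180\kappa^2}\Big).$$
This suffices when $A$ is large.

Let $i\ge1$, and suppose the event occurs. Consider the last earlier flush of a buffer $j<i$ at whose start $|Y_t|$ was at most that flush's threshold. Let $\tau'$ be its step. If there is no such flush, use the beginning of the loop and $\tau'=\tau_0$. Immediately afterwards,
$$|Y_t|\le\theta_{i-1}(\tau')+60\kappa h_0\le\theta_i(\tau')-u/2.$$
The subsequent flushes of buffers below $i$ leave $Y_t$ unchanged. With $\Delta=\tau-\tau'$, the subsequent flushes of buffers $i$ and above must therefore change it by at least $v\Delta+u/2$ in absolute value.

There are at most $2\Delta/h_i+m$ such flushes. For each fixed starting point, Azuma's inequality applied to their increments bounds the probability of this change by
$$2\exp\Big(-\frac{(v\Delta+u/2)^2}{480(2\Delta/h_i+m)}\Big)\le2\exp\Big(-\min\Big\{\frac{Ah_i}{960},\frac{u^2}{3840m}\Big\}\Big).$$
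Since $h_i<\sqrt d$ and $u^2/m\ge A^2d/\log^2d$, the first term is the minimum for large $d$. There are at most $2dm+1\le M_i$ starting points. A union bound completes the proof when $A$ is large. □

PROOF OF THEOREM 4.1. The updates of $x$ are martingale increments, so their costs add. Lemma 4.2 and the independent rounding contribute at most $(1+\epsilon)\sum_Iw_I=1+\epsilon$ in total, because the variances of the increments of each entry sum to at most 1.

For a group $g$ with support $G$, we have $g^TQg\le|G|\sum_{I\in G}w_I$. The cost of buffer $i+1$ is thus at most $M_{i+1}^{13}=M_i^{26}$ times the expected weight that enters it. We now bound this weight.

At a flush of buffer $i$ at step $\tau$, all its intervals lie outside $\mathcal I_{\tau-h_i}$, since buffers $0,\dots,i$ were empty after step $\tau-h_i$. Each has weight at most $M_i2^{-\tau}$. The leftovers of one flush therefore weigh at most $M_i^{-29}$.

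For each interval, there is only one step at which it can take part in a flush of buffer $i$. The regions at that step are deterministic, and the interval meets at most two without containing them. Since $Y_t$ is constant on segments, Lemma 4.4 shows that the interval is passed on in step 2 with probability at most $2M_i^{32}M_i^{-62}$. The expected weight entering buffer $i+1$ is at most
$$2M_i^{-30}+2dM_i^{-29}\le M_i^{-28}.$$
Buffers $1,\dots,m$ consequently cost at most $\sum_iM_i^{-2}=o(1)$.

It remains to round the intervals that were set aside. Their total weight is at most $2dM_0^{-29}$. Consider the variant of Algorithm 4.1 in which a flush of buffer 0 simply passes everything to buffer 1. It sets nothing aside, and (4) and Lemma 4.4 still hold. Buffer 1 now costs at most $M_0^{26}$, and the other estimates are unchanged. By minimax, every family of at most $2^d$ intervals has a strong $(O(\sqrt{d\log d}),2M_0^{26})$-coloring.

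Use these colorings in Lemma 4.1 to round the intervals set aside by the original algorithm. This adds $O(\sqrt{d\log d})$ to the loads and at most $4dM_0^{-3}=o(1)$ to the cost. The total cost is at most $1+2\epsilon$. □

## 5. SAMPLING FROM AN UNBOUNDED STREAM

A stream produces arbitrarily many intervals. What remains bounded is their *depth*, the largest number that contain a common time. We now replace the number of intervals by the depth in the bounds of Section 4.

### 5.1 Removing the Dependence on Stream Length

**DEFINITION 5.1.** *A family is* nested *if it is divided into clusters, each with a generation number and a range. The range is an interval containing all intervals of the cluster. Clusters of the same generation have disjoint ranges. Each interval either contains or is disjoint from the range of any cluster of a later generation.*

**LEMMA 5.1.** *A family of depth at most $\omega$ can be divided into two nested families whose clusters have at most $3\omega^2$ intervals.*

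PROOF. Let the intervals lie in $[1,T]$, and put $P_0=\{0,T+1\}$. A *gap* of $P_g$ is a maximal run of times in $[1,T]$ disjoint from it. Generation 0 is empty. For $g\ge1$, generation $g$ consists of the intervals that meet $P_g$ but not $P_{g-1}$. Obtain $P_{g+1}$ from $P_g$ by adding one time from each gap, together with the first and last times of all intervals of generation $g$. Eventually every interval has a generation.

A cluster consists of the intervals of generation $g$ in one gap of $P_{g-1}$, and this gap is its range. An interval of generation $g-1$ with an end in the gap contains one of the two times adjacent to the gap, and has only one end inside. The gap thus contains at most $2\omega+1$ times of $P_g$. The cluster has at most $\omega(2\omega+1)\le3\omega^2$ intervals.

The ends of an interval of generation $g$ lie in $P_{g+1}$. It therefore contains or avoids each range of generation $g+2$ or later. The odd generations and the even generations form the two required families. □

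Coloring the clusters independently would allow their loads to accumulate. We prevent this by using a thin part of each cluster to damp the load inherited from earlier generations.

**LEMMA 5.2.** *Let $L\ge k\ge1$, with $L$ an integer. In a nested family, suppose that every subfamily of a cluster has a $(k,\eta)$-coloring. Suppose also that every subfamily having depth at most $2L$ within each cluster has a $(k',\eta)$-coloring. Then the whole family has a coloring with parameters*
$$\big(2k+2k',\ (\sqrt\eta+k/\sqrt L)^2\big).$$

PROOF. In each cluster, repeat $L$ times the removal of a minimal subfamily covering the union of the remaining intervals. Call the removed intervals *thin* and the others *bulk*. A minimal cover contains each time at most twice. The thin part of the cluster thus has depth at most $2L$, and it covers every time of the bulk at least $L$ times.

Color the bulk of each cluster independently. Then, in order of generation, give every thin interval of a cluster the value $z_I=-c/(2L)$. Here $c$ is the load of all earlier generations, which is constant on the range of the cluster. By linearity, $z$ has mean zero.

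Fix $t$, and number the clusters whose ranges contain it in order of generation. Let $2L\alpha_g$ be the number of thin intervals of cluster $g$ containing $t$, and let $e_g$ be the load of its bulk at $t$. The inherited loads satisfy
$$c_1=0,\qquad c_{g+1}=(1-\alpha_g)c_g+e_g.$$
We have $0\le\alpha_g\le1$ and $|e_g|\le k$, and $e_g=0$ unless $\alpha_g\ge\frac12$. Hence $|c_g|\le2k$ for all $g$, and $|z_I|\le1$. Round $z$ on the thin intervals by Lemma 4.1. The resulting sign vector $\chi$ has mean zero and loads at most $2k+2k'$ in absolute value.

Let $a$ be supported on intervals containing $t$, and let $b_g$ be its norm on the thin part of cluster $g$. Put $\pi_{jg}=\prod_{j<i<g}(1-\alpha_i)$, so that $c_g=\sum_{j<g}\pi_{jg}e_j$. Then
$$\sum_{g>j}\alpha_g\pi_{jg}\le1,\qquad \sum_{j<g:\ \alpha_j\ge1/2}\pi_{jg}\le2.$$
The sum $a\cdot z$ over the thin intervals is a linear combination of the independent, centered variables $e_j$. By Cauchy–Schwarz, the squared coefficient of $e_j$ is at most
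$$\frac1{2L}\Big(\sum_{g>j}\sqrt{\alpha_g}\,b_g\pi_{jg}\Big)^2\le\frac1{2L}\sum_{g>j}b_g^2\pi_{jg}.$$
Summing over the $j$ with $\alpha_j\ge\frac12$ gives $E[(a\cdot z)^2]\le k^2\|a\|^2/L$. Adding the conditional variance of the final rounding, we obtain
$$E[(a\cdot\chi)^2]\le\Big(\sqrt\eta\,\|a_{\rm bulk}\|+\frac k{\sqrt L}\|a\|\Big)^2+\eta\|a_{\rm thin}\|^2\le\Big(\sqrt\eta+\frac k{\sqrt L}\Big)^2\|a\|^2.\qquad\square$$

**LEMMA 5.3.** *For every integer $b\ge1$, a nested family whose clusters have depth at most $2L$ has a $(2Lb,\,1+1/b)$-coloring.*

PROOF. Divide each cluster into $2L$ numbered classes of disjoint intervals, and merge the classes with the same number across clusters. Within a class, the *rank* of an interval is one plus the number of intervals of earlier generations containing it. The intervals of the class containing any given time have ranks $1,2,\dots$ without repetition.

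For each class independently, concatenate independent uniformly random words having $b$ plus signs and $b$ minus signs. Give an interval of rank $j$ the $j$-th sign. Every prefix sum is at most $b$ in absolute value. The covariance of a word has largest eigenvalue $2b/(2b-1)\le1+1/b$. □

**THEOREM 5.1.** *Consider a family of depth at most $\omega$, where $\omega\ge4$.*

*(a) It has an $(O(\sqrt{\log\omega\log\log\omega}),\,1+\epsilon)$-coloring.*

*(b) If the integer $M$ is sufficiently large and $\log(3\omega^2)\le M^{1/3}$, it has an $(O(1+\log\omega/\log M),\,M^{14})$-coloring.*

PROOF. We color the two families of Lemma 5.1 independently. This doubles the load bound and preserves the variance bound.

For (b), Corollary 4.1 colors subfamilies of clusters with $k=O(1+\log\omega/\log M)$ and $\eta=M^{13}$. Apply Lemma 5.2 with $L=\lceil k\rceil$, and Lemma 5.3 with $b=1$.

For (a), we apply Lemma 5.2 three times, always taking $L=\lceil k^2/\epsilon^2\rceil$ for the current $k$. Each application leaves the variance parameter at $1+O(\epsilon)$. In Lemma 5.3 we take $b=\lceil1/\epsilon\rceil$.

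First, Theorem 4.1 gives $k=O(\log\omega)$ for subfamilies of clusters, and Lemma 5.3 gives $k'=O(k^2)$. Thus every family of depth $\omega$ can be colored with loads $O(\log^2\omega)$.

Second, consider any nested family whose clusters have depth at most $\omega'$. The first conclusion gives $k=O(\log^2\omega')$, whatever the sizes of the clusters. Using Lemma 5.3 again, we can color this family with loads $O(\log^4\omega')$.

Third, return to the original clusters with $k=O(\sqrt{\log\omega\log\log\omega})$ from Theorem 4.1. The second conclusion, with $\omega'=2L$, gives $k'=O((\log\log\omega)^4)$. The total load is $O(\sqrt{\log\omega\log\log\omega})$. Rescaling $\epsilon$ finishes the proof. □

### 5.2 Constructing the Reservoir

**LEMMA 5.4.** *Suppose that, for each $j\ge1$, every family of depth at most $2^{j+1}n$ has an $(s_j,\eta)$-coloring, and that $s^*=\sum_j2^{-j}s_j\le n$. Then every schedule of size $n$ has a sampler with $K(t)=S(t)$, inflation at most $\eta$, and $\big||S(t)|-n_t\big|\le s^*$ for all $t$.*

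PROOF. Fix a horizon $T$ and a precision $J$. Let $x(r,t)$ be $p(r,t)$ rounded down to a multiple of $2^{-J}$. For $j=J,\dots,1$, proceed as follows. For each $r$ and each odd multiple of $2^{-j}$, the times $t\in[r,T]$ at which $x(r,t)$ takes that value form an interval, if there are any. Color the family of all these intervals, and add $2^{-j}$ times the sign of each interval to the corresponding entries of $x$.

Each odd multiple moves to an adjacent even multiple. Hence $x$ stays in $[0,1]$ and remains nonincreasing in $t$. The sum $\sum_rx(r,t)$ changes by at most $2^{-j}s_j$. By induction it never exceeds $2n$, so the family at level $j$ has depth at most $2^{j+1}n$, as required.

At the end, $x$ is a zero-one array, and $S(t)=\{r:x(r,t)=1\}$ satisfies $S(t)\subseteq S(t-1)\cup\{t\}$. The rounding is a martingale, so it preserves the initial probabilities. At a fixed time $t$, each point belongs to at most one interval of each level. The increment $\Delta$ of that level therefore satisfies
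$$E[(a\cdot\Delta)^2]\le\eta\sum_ra_r^2E[\Delta_r^2].$$
Summing over the levels gives inflation at most $\eta$ for the initial probabilities.

The law of $(S(1),\dots,S(T))$ lies in a compact finite-dimensional simplex. Let $J\to\infty$ along a convergent subsequence. The limit has the exact probabilities $p(r,t)$ and retains the bounds on size and variance. A diagonal argument as $T\to\infty$ gives consistent laws for all finite horizons, and hence a sampler for the infinite stream. □

PROOF OF THEOREM 2.1(a). Theorem 5.1(a) gives $s_j=O(\sqrt{(j+\log n)\log(j+\log n)})$ with $\eta=1+\epsilon$. Thus $s^*=O(\sqrt{\log n\log\log n})$, and Lemma 5.4 applies for large $n$. □

PROOF OF THEOREM 2.2(a). At the levels with $2^j>n$, use Theorem 5.1(a) with $\epsilon=1$. These levels contribute $o(1)$ to $s^*$. The other levels have depth at most $2n^2$. For them, use Theorem 5.1(b) with $M=\lceil n^{C_1/s}\rceil$. Its hypothesis holds for large $n$ because $s\le c\sqrt{\log n}$. We obtain inflation at most $M^{14}$ and $s^*=O(1+s/C_1)$. For a large constant $C_1$, we have $s^*\le s$ whenever $s$ exceeds an absolute constant $s_0$.

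If $1\le s\le s_0$, use instead the pairing signing, multiplied by one fair sign, at the levels with $2^j\le n$. It is a $(1,2n^2)$-coloring. Then $s^*<2$, so $|S(t)|\le n+1$. The inflation is at most $2n^2\le n^{C/s}$ for a large enough $C$. □

## 6. CONCLUSIONS AND SUMMARY

We determined how much spare space a biased reservoir needs for the independence formula to bound its query variance, when the inclusion probabilities are known in advance and met exactly. For any fixed tolerance, the worst-case requirement is $\Theta(\sqrt{\log n\log\log n})$ slots, however long the stream runs. A constant factor in this number separates inflation $1+\epsilon$ from inflation larger than every power of $\log n$. For $1\le s\le c\sqrt{\log n}$, the best worst-case inflation with $s$ spare slots is $n^{\Theta(1/s)}$.

The results concern stored points only. Our samplers are obtained by minimax and compactness arguments with large constants, and we give no bound on their running time or bookkeeping. Our lower bounds for recency schedules use exponentially long streams and do not cover bias functions that depend only on age. Whether these functions can always be handled with a constant number of spare slots and constant inflation remains open.
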